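# Diffusion Maps Can Depend on the Kernel at Every Walk Dimension Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth manifold, diffusion maps with the kernel $\exp(-|x-y|^\alpha/r^\alpha)$ recover a multiple of the Laplacian for every $\alpha$. Antil, Berry and Harlim suggested that this might persist on non-smooth spaces, where it would remove the need to know the walk dimension $\beta$. We determine the values of $\beta$ for which it always does. We work with compact, Ahlfors regular, quasiconvex subsets of Euclidean space and $1\le\alpha\le2$, in the limit of infinite data followed by vanishing bandwidth. For $\beta=2$, every $\alpha$ recovers a multiple of the intrinsic Laplacian, with no smoothness assumption. For each $\beta>2$, we construct sets of dimension $\beta-1$ on which the algorithm converges for every $\alpha$, but to different operators. Up to scalar factors and an arbitrarily small resolvent error, the limits realize any continuous family of weighted Laplacians on a finite connected lattice graph, while the intrinsic Laplacian realizes the unweighted one. In particular, eigenvalue ratios can be wrong by any factor. The first diffusion coordinate can also be almost orthogonal to any given number of leading intrinsic eigenfunctions.

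## 1. Introduction

A kernel method requires a choice of kernel, and one would like the geometry it learns to be independent of that choice. For data on a smooth compact manifold this is a theorem. The diffusion maps algorithm recovers the Laplace–Beltrami operator from any rapidly decaying radial kernel, and the kernel affects only a scalar factor [7].

Antil, Berry and Harlim [3] connected this algorithm with the heat kernel dichotomy of Grigor'yan and Kumagai [15]. Heat kernels in the local branch of the dichotomy have the profile $\exp(-u^\alpha)$, where $\alpha=\beta/(\beta-1)$ and $\beta\ge2$ is the walk dimension. A manifold has $\beta=2$, and yet kernels with the wrong exponent still recover its Laplacian. At the end of Section 3.1 of [3], the authors raise the possibility that this also holds on non-smooth metric measure spaces. One could then estimate the intrinsic Laplacian, up to a scalar, without knowing $\beta$.

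Earlier results on such spaces do not decide the question. Kernel energies are comparable to the intrinsic energy up to constants [14, 4], and they have limits along subsequences of bandwidths [24, 1, 18]. On nested fractals, related functionals can oscillate with the bandwidth [2]. The Vicsek set carries many self-similar diffusions [26], so heat kernel bounds alone do not single out a Laplacian. None of this says whether two kernels can select different Laplacians on the same set. In the rectifiable setting, the limiting energy of a fixed function was identified in [13].

We show that, for Ahlfors regular quasiconvex sets, the suggestion of [3] holds in general exactly when $\beta=2$. In that case Theorem 3.2 gives spectral convergence with the same constant as on a manifold. Our main result, Theorem 4.2, treats every $\beta>2$. Take a finite connected lattice graph and prescribe its positive edge weights as arbitrary continuous functions of $\alpha\in[1,2]$. We construct a single set of dimension $\beta-1$ on which each kernel learns its own prescribed weights, up to a scalar and to any given accuracy. The limits exist as $r\to0$ without passing to subsequences, so the failure is not caused by oscillation in the bandwidth. Knowing $\beta$ does not help, since the range of exponents includes $\beta/(\beta-1)$.

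The construction uses the tail of the kernel. Points on two parallel strands at distance $Tr$ interact with weight $\exp(-T^\alpha)$. If the strands are $3^L$ times longer than the gap between them, they conduct as one until $T$ reaches about $L^{1/\alpha}$. Placing such strands along a segment at every scale gives a wire whose limiting conductivity has order $L^{1/\alpha}$. Wires with different values of $L$, joined in series, then produce any dependence on $\alpha$.

Section 2 fixes the setting. Section 3 proves the two convergence theorems and estimates the conductivity of a wire. Section 4 uses wires to prescribe the limit, Section 5 gives examples, and Section 6 lists open questions. Technical lemmas are proved in the appendix.

## 2. Notation and preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and for the length of a segment, and $B(x,s)$ for a closed ball. Positive constants $c,C$, including those implicit in $\asymp$, may depend on the set under discussion but never on $r$ or $\alpha$. The symbol $O(r^\infty)$ denotes a quantity that is $O(r^k)$ for every $k$.

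**Definition 2.1 (Admissible set).** Let $X\subset\mathbb R^n$ be compact, with more than one point. Let $\mu=\mathcal H^d|_X$, and let $d_g$ be the shortest-path distance in $X$. We call $X$ *admissible of dimension $d$* if
$$\mu(B(x,s))\asymp s^d,\qquad d_g(x,y)\le C|x-y|\qquad(x,y\in X,\ 0<s\le1).$$

The inclusion of $(X,d_g)$ in $\mathbb R^n$ preserves lengths and is bi-Lipschitz, just like an isometric embedding of a compact manifold. The norm $\|\cdot\|$ is that of $L^2(\mu)$, or the associated operator norm.

**Definition 2.2 (Walk dimension).** An admissible set *has walk dimension* $\beta\ge2$ if there is a conservative, strongly local, regular Dirichlet form $\xi$ on $L^2(\mu)$ whose heat kernel satisfies, for $0<t\le1$,
$$\frac{c}{t^{d/\beta}}\exp\Big(-C\Big(\frac{|x-y|^\beta}{t}\Big)^{\frac1{\beta-1}}\Big)\le k(t,x,y)\le\frac{C}{t^{d/\beta}}\exp\Big(-c\Big(\frac{|x-y|^\beta}{t}\Big)^{\frac1{\beta-1}}\Big).\tag{2.1}$$

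### 2.2. Diffusion maps with $\alpha$-local kernels

Let $\alpha\in[1,2]$ and $\Phi(u)=\exp(-u^\alpha)$. The local branch of Algorithm 1 in [3], with bandwidth $\epsilon=r^2$, divides by a Gaussian density estimate and then normalizes the rows. For data drawn uniformly from $X$, its infinite-data form is
$$q_r(x)=\int \mathrm e^{-|x-y|^2/(2r^2)}\,d\mu(y),\qquad d\nu_r=\frac{d\mu}{q_r},\qquad H_rf(x)=\frac{\int\Phi(|x-y|/r)f(y)\,d\nu_r(y)}{\int\Phi(|x-y|/r)\,d\nu_r(y)}.$$
All our results concern $H_r$. For the sampling error of graph Laplacians at a given bandwidth, see [27, 10].

Put $dJ_r=\Phi(|x-y|/r)\,d\nu_r(x)\,d\nu_r(y)$, and let $\pi_r$ be its marginal. Then $H_r$ is a compact self-adjoint contraction on $L^2(\pi_r)$, and $I-H_r$ has the quadratic form
$$D_r(f)=\frac12\int(f(x)-f(y))^2\,dJ_r .$$
A superscript indicates the underlying set when necessary. All of $\nu_r,J_r,\pi_r,D_r$ are unchanged when the set and $r$ are rescaled together.

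We use three elementary facts. First, if $\operatorname{diam}A\le2r$, then $q_r\ge \mathrm e^{-2}\mu(A)$ on $A$. Hence
$$\nu_r(A)\le \mathrm e^2,\qquad\int \mathrm e^{-c|x-y|/r}\,d\nu_r(y)\le C(n,c)\quad(x\in\mathbb R^n).\tag{2.2}$$
These bounds are *independent of $X$*. Second, on an admissible set,
$$\nu_r\asymp\pi_r\asymp r^{-d}\mu\qquad(r\le1).\tag{2.3}$$
Third, the spectral theorem gives
$$D_r(H_rf)\le D_r(f),\qquad\int(H_rf-f)^2\,d\pi_r\le2D_r(f).\tag{2.4}$$

Let $1=\eta_0\ge\eta_1\ge\cdots$ be the leading eigenvalues of $H_r$, and set $\lambda_j(r)=-r^{-\beta}\log\eta_j$. Neither the eigenfunctions nor the ratios $\lambda_j(r)/\lambda_1(r)$ require knowledge of $\beta$.

**Definition 2.3 (Spectral convergence).** Let $\mathcal L\ge0$ be self-adjoint on $L^2(\mu)$ with compact resolvent. The *$\alpha$-diffusion map converges to* $\mathcal L$ if both of the following hold.

- For every $j$, $\lambda_j(r)\to\lambda_j(\mathcal L)$ as $r\to0$.
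- Every sequence $r\to0$ has a subsequence along which the normalized eigenfunctions converge in $L^2(\mu)$ to a corresponding orthonormal eigenbasis of $\mathcal L$.

The next lemma is a standard variational criterion; compare [25].

**Lemma 2.4 (Convergence criterion).** *Let $E_r=r^{d-\beta}D_r$, and let $\mathcal E$ be a densely defined closed nonnegative form on $L^2(\mu)$. Suppose that $r^d\pi_r\to b\mu$ weakly for a constant $b>0$, and that along every sequence $r\to0$:*

1. *a sequence with $\|f_r\|^2+E_r(f_r)$ bounded is precompact in $L^2(\mu)$;*
2. *if $f_r\to f$, then $\mathcal E(f)\le\liminf E_r(f_r)$;*
3. *each $f$ of finite energy is the limit of some $f_r$ with $\limsup E_r(f_r)\le\mathcal E(f)$.*

*Then the $\alpha$-diffusion map converges to the operator associated with $\mathcal E/b$.*

A continuous positive sampling density changes $\nu_r$ by a uniform factor $1+o(1)$. This does not affect the hypotheses of the lemma, so our convergence theorems also hold for such densities.

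**Lemma 2.5 (Oscillation bound).** *On an admissible set, for $r\le1$,*
$$|H_rf(x)-H_rf(y)|^2\le C\Big(1+\frac{|x-y|}r\Big)D_r(f).$$

## 3. Dichotomy in the walk dimension

When $\beta=2$, the set looks flat at small scales around almost every point, and a radial kernel enters only through its moments. When $\beta>2$, the set can have structure at every scale, and different kernels can resolve that structure differently.

### 3.1. Walk dimension two

The following lemma combines known results. Here $\operatorname{Lip}f(x)=\limsup_{X\ni y\to x}|f(y)-f(x)|/|y-x|$.

**Lemma 3.1 (Rectifiability).** *If $X$ has walk dimension $2$, then $d$ is an integer and $X$ is countably $d$-rectifiable. Moreover, $\xi(f)\le C\int(\operatorname{Lip}f)^2d\mu$ for every Lipschitz $f$.*

Let $\nabla_Xu(x)$ be the projection of $\nabla u(x)$ onto the approximate tangent plane $T_x$. The *intrinsic Laplacian* $\mathcal L_X$ is the operator associated with the closed form
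$$\mathcal E_X(f)=\inf\Big\{\liminf_i\int|\nabla_Xu_i|^2d\mu:\ u_i\in C^1(\mathbb R^n),\ \|u_i-f\|\to0\Big\}.$$
On a smooth submanifold it is $-\Delta$, with Neumann conditions if there is a boundary.

**Theorem 3.2 (Kernel independence).** *Let $X$ be admissible with walk dimension $2$. For every $\alpha\in[1,2]$, the $\alpha$-diffusion map converges to $\frac{m_2}{2m_0}\mathcal L_X$, where $m_0=\int_{\mathbb R^d}\Phi(|z|)\,dz$ and $m_2=\int_{\mathbb R^d}z_1^2\Phi(|z|)\,dz$.*

*Proof.* Write $z=(y-x)/r$ and $\gamma=(2\pi)^{-d/2}$. At almost every $x$, the rescalings of $\mu$ converge to $\mathcal H^d|_{T_x}$. Ahlfors regularity controls the tails, so
$$r^{-d}q_r(x+rz)\to\gamma^{-1}\exp(-\operatorname{dist}(z,T_x)^2/2)$$
locally uniformly in $z$. Consequently, for continuous exponentially decaying $g$,
$$\frac{r^d}{q_r(x)}\to\gamma,\qquad\int g(z)\,d\nu_r(y)\to\gamma\int_{T_x}g\,d\mathcal H^d.\tag{3.1}$$
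Dominated convergence gives $r^d\pi_r\to\gamma^2m_0\mu$. It also gives $E_r(u)\to\omega\int|\nabla_Xu|^2d\mu$ for $u\in C^1(\mathbb R^n)$, where $\omega=\gamma^2m_2/2$. A diagonal argument proves condition 3 of Lemma 2.4 for $\mathcal E=\omega\mathcal E_X$.

For conditions 1 and 2 we adapt the smoothing device of [5, 12]. Let $\psi(s)=\int_s^\infty t\Phi(t)\,dt$. Then $\psi(s)\le C(1+s)\Phi(s)$, and integration by parts gives $\int_{\mathbb R^d}\psi(|z|)\,dz=m_2$. Given $f_r$, define
$$\theta(x)=\int\psi\,d\nu_r(y),\qquad a(x)=\frac1\theta\int z\Phi\,d\nu_r(y),\qquad u_r(x)=\frac1\theta\int\psi f_r(y)\,d\nu_r(y),$$
where $\psi$ and $\Phi$ are evaluated at $|z|$. Then $u_r\in C^1(\mathbb R^n)$, and for $x\in X$,
$$\nabla u_r(x)=\frac1{r\theta}\int(z\Phi-a\psi)\,(f_r(y)-f_r(x))\,d\nu_r(y).$$
By Cauchy–Schwarz,
$$|\nabla u_r(x)|^2\le\frac{A_r(x)}{r^2}\int\Phi\,(f_r(y)-f_r(x))^2\,d\nu_r(y),\qquad A_r=\frac1{\theta^2}\sup_{|v|=1}\int\frac{(v\cdot(z\Phi-a\psi))^2}{\Phi}\,d\nu_r .$$
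The functions $A_r$ are uniformly bounded on $X$. By (3.1), almost everywhere $\theta\to\gamma m_2$, $a\to0$ and $A_r\to1/(\gamma m_2)$. Thus
$$E_r(f_r)\ge\int\omega_r|\nabla u_r|^2d\mu,\qquad\omega_r:=\min\Big(\omega,\frac{r^d}{2q_rA_r}\Big),\tag{3.2}$$
where $\omega_r\ge c$ and $\omega_r\to\omega$ almost everywhere. Cauchy–Schwarz also gives $\|u_r-f_r\|^2\le Cr^2E_r(f_r)$.

Suppose that $\|f_r\|^2+E_r(f_r)$ is bounded. By (3.2) and Lemma 3.1, so is $\|u_r\|^2+\xi(u_r)$. The semigroup of $\xi$ is Hilbert–Schmidt by (2.1), so the domain of $\xi$ embeds compactly in $L^2(\mu)$. This proves condition 1.

Suppose also that $f_r\to f$. Pass to a subsequence realizing $\liminf E_r(f_r)$ along which $\nabla_Xu_r$ has a weak limit $g$. Then $\sqrt{\omega_r}\,\nabla_Xu_r$ converges weakly to $\sqrt\omega\,g$, so $\liminf E_r(f_r)\ge\omega\|g\|^2$. By Mazur's lemma, convex combinations of the $u_r$ converge to $f$ with tangential gradients converging strongly to $g$. Hence $\mathcal E_X(f)\le\|g\|^2$, which proves condition 2. ∎

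### 3.2. Walk dimension greater than two

From now on, fix $\beta>2$, put $d=\beta-1>1$, and fix an integer $n>d$. Identify $[0,1]$ with the unit segment of the first coordinate axis. Define the *spindle*
$$S=\{(t,z)\in\mathbb R\times\mathbb R^{n-1}:|z|\le\tfrac12\min(t,1-t)\},$$
and let $S(e)$ be its similar copy around a segment $e$. Suppose that $e,e'$ meet at a common endpoint $v$ at an angle of at least $\pi/2$. Their spindles are then separated by an angle of at least $\pi/2-2\arctan\frac12$, so
$$|x-y|\ge\tfrac14(|x-v|+|y-v|)\qquad(x\in S(e),\ y\in S(e')).\tag{3.3}$$
Since $S(e)$ lies within $|e|/4$ of $e$, disjoint edges of a cubic lattice have disjoint spindles.

We construct two kinds of *blocks* in $S$. Each comes with a finite tree, its *template*. The template contains $[0,1]$ as a path, called the *spine*, and has $0$ and $1$ as leaves.

**The base block $Y_0$.** Fix a small axis-parallel cube in the interior of $S$, centered at the midpoint of the spine. For a large odd $m$, consider the edges of $m^{-1}\mathbb Z^n$ lying in this cube or on the spine. They form a connected graph with at least $cm^n$ vertices, and their spindles lie in $S$. Choose a spanning tree containing the spine, and bisect its first spine edge.

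The sum $\sum|e|^d$ is less than $1$ over the spine and greater than $1$ over the whole tree. Retract the edges off the spine continuously, one leaf at a time, until the sum equals $1$. This is the template. Let $Y_0$ be the attractor of similarities taking $[0,1]$ onto its edges. Then $Y_0\subset S$, and $Y_0$ contains its template.

**The wires $Y_L$.** For an integer $L\ge5$, put $\rho=3^{-L}$ and $\sigma=\rho/L$. In the first coordinate plane take the *mast* $\{\frac13\}\times[0,11\rho]$ and the *bars*
$$[24\rho,1-24\rho]\times\{10\rho+j\sigma\},\qquad0\le j\le L.$$
Cut them into edges of length $\sigma$, and place a copy of $Y_0$ on each edge. The union of these copies is the *antenna* $A$.

Let $\mathcal I$ be the family of intervals obtained from $[0,1]$ by repeated splitting in the ratio $1:2$, including $[0,1]$ itself. For $I\in\mathcal I$, let $A_I$ be the image of $A$ under the positive homothety taking $[0,1]$ to $I$. Write $v_I$ for the foot of its mast, $\rho_I=\rho|I|$ and $\sigma_I=\sigma|I|$. Set
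$$Y_L=[0,1]\cup\bigcup_{I\in\mathcal I}A_I .$$
This compact set lies in $S\cap\{|z|\le12\rho\}$. It is the union of $A$ and two copies of itself, over $[0,\frac13]$ and $[\frac13,1]$. These copies lie in $\{|z|\le8\rho\}$, so by (3.3) they meet $A$ only at the foot of the mast. The template consists of these two segments and the edges of the mast and bars.

The spine of the first template has edges of lengths $\frac1m$ and $\frac1{2m}$. That of the second has edges of lengths $\frac13$ and $\frac23$. In both cases the logarithms have irrational ratio, which will exclude oscillation in $r$.

**Definition 3.3 (Network).** Let $G$ be a finite connected graph whose edges are segments, with adjacent edges meeting at angles of at least $\pi/2$. A *network over $G$* is a union $X=\bigcup_eX_e$ of *cells*. Each $X_e$ is the image of a block under a similarity taking $[0,1]$ to $e$, and cells on non-adjacent edges are disjoint.

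By (3.3), adjacent cells meet only at their common endpoint. Each block is a network over its template, with copies of itself on the spine and copies of $Y_0$ elsewhere. Repeatedly replacing edges by templates therefore presents any network over finer graphs $G=G_0,G_1,\dots$.

Write $\nabla_ef$ for the increment of $f$ along $e$. For continuous $f$, define
$$\mathcal E_X(f)=\sup_k\sum_{e\in G_k}\frac{(\nabla_ef)^2}{|e|}.\tag{3.4}$$
The sums increase with $k$, and their limit is the arclength integral $\int|f'|^2ds$ over the union of the graphs. The associated operator on $L^2(\mu)$ is the *intrinsic Laplacian* $\mathcal L_X$ of the network.

**Lemma 3.4 (Geometry of networks).** *Every network is admissible of dimension $d$. The form $\mathcal E_X$ satisfies Definition 2.2 with walk dimension $\beta=d+1$.*

For a block $Y$ and small $r$, define its conductance by
$$\mathcal C_Y(r)=\inf\{D^Y_r(f):f=0\text{ on }B(0,\sqrt r),\ f=1\text{ on }B(1,\sqrt r)\}.$$
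By truncation, we may restrict to $0\le f\le1$.

**Lemma 3.5 (Reduction to a finite graph).** *Let $X$ be a network over $G$, with vertex set $V$. Put $\mathcal C_e=\mathcal C_Y(r/|e|)$ when $X_e$ is a copy of $Y$. As $r\to0$:*

*(a) $\mathcal C_Y(r)\asymp r$ for each block $Y$.*

*(b) If $D_r(f)=O(r)$, then $D_r(f)\ge\sum_e\mathcal C_e(\nabla_eH_rf)^2-O(r^{5/4})$.*

*(c) For each $\phi:V\to[-1,1]$ there is an $f$ with*
$$D_r(f)\le\sum_e\mathcal C_e(\nabla_e\phi)^2+O(r^\infty),\qquad H_rf=\phi+O(r^\infty)\ \text{ on }V,$$
*uniformly in $\phi$. On each cell, $f$ lies between the two endpoint values of $\phi$.*

*(d) $\pi^X_r(X_e)=\pi_r^{X_e}(X_e)+O(r^{-d/2})$.*

We pass to the limit by renewal theory, as Kigami and Lapidus did for eigenvalue counting on fractals [22]. We need the following consequence of the key renewal theorem [11, XI.1]. Let $F$ be bounded and almost everywhere continuous on a half-line $[t_0,\infty)$, and suppose that
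$$F(t)=\sum_ip_iF(t-\ell_i)+O(\mathrm e^{-ct}).\tag{3.5}$$
Here $(p_i)$ is a finite positive probability vector, and the numbers $\ell_i>0$ lie in no discrete subgroup of $\mathbb R$. Then $F$ has a limit at infinity.

**Theorem 3.6 (Convergence on networks).** *For every $\alpha\in[1,2]$ and every block $Y$, the limit*
$$c_\alpha(Y)=\lim_{r\to0}\mathcal C_Y(r)/r$$
*exists, and $c_\alpha(Y)\asymp1$ uniformly in $\alpha$. There is a constant $b_\alpha>0$ such that, on every network, the $\alpha$-diffusion map converges to the operator $\mathcal L_\alpha$ associated with $\mathcal E_\alpha/b_\alpha$. Here, for continuous $f$,*
$$\mathcal E_\alpha(f)=\sup_k\sum_{e\in G_k}c_\alpha(e)\frac{(\nabla_ef)^2}{|e|},$$
*and $c_\alpha(e)=c_\alpha(Y)$ when $X_e$ is a copy of $Y$.*

*Proof.* Let $a_i$ be the lengths of the spine edges in the template of $Y$. Since the template is a tree, its effective conductance between $0$ and $1$ is
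$$\Sigma(r)=\Big(\sum_i\mathcal C_Y(r/a_i)^{-1}\Big)^{-1}.$$
A competitor $0\le f\le1$ for $\mathcal C_Y(r)$ satisfies $H_rf(1)-H_rf(0)=1-O(r^\infty)$. Lemma 3.5(b) therefore gives $\mathcal C_Y\ge\Sigma-O(r^{5/4})$.

Conversely, apply (c) to the minimizing vertex function on the template. Then apply (b) with $Y$ regarded as a single cell. This gives $\mathcal C_Y\le\Sigma+O(r^{5/4})$. By (a), the bounded function $F(t)=\mathrm e^{-t}/\mathcal C_Y(\mathrm e^{-t})$ satisfies (3.5) with $p_i=a_i$ and $\ell_i=-\log a_i$.

On a compact interval of bandwidths, the logarithm of the density of $J_r$ is uniformly Lipschitz in $r$. The constraints defining $\mathcal C_Y(r)$ strengthen as $r$ grows. Thus $\mathrm e^{Kr}\mathcal C_Y(r)$ is monotone on that interval for large $K$, and $F$ is almost everywhere continuous. Hence $c_\alpha(Y)$ exists, and its bounds follow from (a).

By (d), the continuous function $F(t)=r^d\pi_r^{Y_0}(Y_0)$, with $r=\mathrm e^{-t}$, satisfies (3.5) with $p_e=|e|^d$ and $\ell_e=-\log|e|$. Write its limit as $b_\alpha\mu(Y_0)$. Another application of (d) gives $r^d\pi_r(X_e)\to b_\alpha\mu(X_e)$ for every cell of type $Y_0$ in any $G_k$. The wire cells of $G_k$ lie along finitely many fixed segments, so their total measure tends to zero as $k\to\infty$. With (2.3), this proves $r^d\pi_r\to b_\alpha\mu$.

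It remains to check the three conditions of Lemma 2.4. Here $E_r=D_r/r$, and $\mathcal E_\alpha$ is closed because it is comparable to $\mathcal E_X$. Let $\|f_r\|^2+E_r(f_r)$ be bounded, and put $u_r=H_rf_r$. By (2.3), (2.4) and Lemma 2.5,
$$\|u_r-f_r\|\to0,\qquad|u_r(x)-u_r(y)|^2\le C(r+|x-y|).$$
A subsequence of $u_r$ therefore converges uniformly to a continuous $f$, which gives condition 1. Lemma 3.5(b) over $G_k$, followed by a supremum in $k$, gives condition 2.

For condition 3, we may assume $|f|\le1$. Apply (c) to the values of $f$ at the vertices of $G_k$. The resulting functions satisfy $\limsup_rE_r(f_{r,k})\le\mathcal E_\alpha(f)$. They differ from $f$ by at most its largest oscillation on a cell of $G_k$. Now let $k=k(r)$ tend to infinity slowly. ∎

### 3.3. The conductivity of a wire

In this subsection, constants depend only on $n$, $d$ and $Y_0$. In particular they are *independent of $L$*. The bandwidth is taken small in terms of $L$.

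**Lemma 3.7 (Geometry of wires).** *In $Y_L$:*

*(a) if $x\in A_I$ and $y\notin A_I$, then $|x-y|\ge\frac14\min(|x-v_I|,\rho_I)$;*

*(b) $\mu(B(p,s))\le CLs^d$ for all $p\in[0,1]$ and $s>0$.*

**Theorem 3.8 (Conductivity of a wire).** *For all sufficiently large $L$ and all $\alpha\in[1,2]$,*
$$cL^{1/\alpha}\le c_\alpha(Y_L)\le CL^{1/\alpha}.$$

*Proof.* Put $T=L^{1/\alpha}$, so that $\sqrt L\le T\le L$.

*Upper bound.* Let $K=128(n+2)$, and call $I$ *large* if $\rho_I>KTr$. Define $g=v_I$ on each large antenna $A_I$, and $g(x)=x_1$ on the remainder $Y'$.

An antenna that is not large has $\sigma_I\le Kr$. Hence
$$Y'\subset[0,1]\times[-Kr,12KTr]\times[-Kr,Kr]^{n-2}.$$
By (2.2), $\nu_r(Y')\le CT/r$. Pairs in $Y'\times Y'$ therefore contribute at most $Cr^2\nu_r(Y')\le CTr$ to $D_r(g)$.

On a large antenna, $|g(x)-x_1|\le|x-v_I|$. By symmetry, the remaining pairs contribute at most a constant times the sum, over large $I$, of
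$$\int_{A_I\times(Y_L\setminus A_I)}\big(|x-y|^2+|x-v_I|^2\big)\,dJ_r .$$
Write $\Phi=\Phi^{1/2}\Phi^{1/2}$, and use Lemma 3.7(a) and (2.2). This bounds the integral by
$$C\int_{A_I}\big(r^2+|x-v_I|^2\big)\,\Phi\Big(\frac{\min(|x-v_I|,\rho_I)}{4r}\Big)^{1/2}d\nu_r(x).$$
The region $|x-v_I|\le\rho_I$ contributes at most $Cr^2$. For the rest, put $u=\rho_I/r$, so that $|I|=3^Lur$ and $u^\alpha\ge KL$. By (2.2), its contribution is at most
$$Cr^2(3^Lu)^{n+2}\exp(-u^\alpha/32)\le Cr^2 .$$
Fewer than $3/r$ intervals of $\mathcal I$ have length greater than $r$. Hence $D_r(g)\le CTr$.

Finally, $g(x)\le x_1/\rho$ and $1-g(x)\le(1-x_1)/\rho$. So $g$ is within $\sqrt r/\rho$ of the required values on the two end balls. Truncating and rescaling produces a competitor whose energy is at most $(1+o(1))D_r(g)$. Thus $c_\alpha(Y_L)\le CT$.

*Lower bound.* Partition $[0,1]$ into the maximal intervals $I\in\mathcal I$ with $\rho_I\le Tr/60$. For large $L$ they satisfy
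$$10r\le Tr/180<\rho_I\le Tr/60,\qquad\sigma_I\le r/60 .$$
Let $P_I$ be the rectangle spanned by the bars of $A_I$. For $p\in P_I$, let $U_p$ be the part of the bar cells of $A_I$ lying in $B(p,r)$. We first show that
$$\nu_r(U_p)\ge c.\tag{3.6}$$

Put $\Theta=(r/\sigma_I)^2\sigma_I^d$. The cells of $A_I$ sit on a planar lattice of mesh $\sigma_I$. Hence $\mu(U_p)\ge c\Theta$, and $A_I$ contributes at most $C\Theta$ to $q_r(x)$ for $x\in U_p$.

The rest of $Y_L$ is at distance at least $\rho_I/4$ from $x$, and $x$ is within $12\rho_I$ of the spine. By Lemma 3.7(b), the rest contributes at most
$$\mathrm e^{-\rho_I^2/(64r^2)}\int \mathrm e^{-|x-y|^2/(4\rho_I^2)}\,d\mu(y)\le C\mathrm e^{-cL}L\rho_I^d .$$
Since $\Theta\ge L^{-d}\rho_I^d$, this is at most $\Theta$ for large $L$. So $q_r\le C\Theta$ on $U_p$, and (3.6) follows.

Let $f$ be a competitor, and let $\bar f(p)$ be its $\nu_r$-mean on $U_p$. By (3.6) and Jensen's inequality,
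$$|\bar f(p)-\bar f(p')|^2\le\frac{C}{\Phi(|p-p'|/r+2)}\int_{U_p\times U_{p'}}(f(x)-f(y))^2\,dJ_r.\tag{3.7}$$

For each integer $1\le j\le T/540$, form a chain of points as follows. Cross each $P_I$ from left to right at height $10\rho_I+3jr$, using steps of length between $3r$ and $6r$. Then jump to the left end of the corresponding line in the next rectangle. The sets $U_p$, over all chains, are pairwise disjoint. For small $r$, each chain starts with $\bar f=0$ and ends with $\bar f=1$.

A chain has at most $1/r$ ordinary steps, and for these the factor in (3.7) is bounded. A jump has length at most $58Tr/60$, so its factor is at most $C/\Phi(T)=C\mathrm e^L$. Since $|I|\ge3^Lr$, there are at most $3^{-L}/r$ jumps. Cauchy–Schwarz gives
$$1\le\frac{C\,(1+\mathrm e^L3^{-L})}{r}\sum_{\text{links }pp'}\int_{U_p\times U_{p'}}(f(x)-f(y))^2\,dJ_r .$$
Each chain thus accounts for energy at least $cr$. Summing over the chains gives $D_r(f)\ge cTr$. ∎

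## 4. Application to prescribing the limit operator

Theorem 3.8 determines the conductivity only up to constants. This suffices, because the differences between wires can be made much larger than those constants.

### 4.1. Combining wires in series

**Lemma 4.1 (Prescribed resistances).** *Let $w_e:[1,2]\to(0,\infty)$ be finitely many continuous functions, and let $\delta>0$. There are wires $Y_{L_0},\dots,Y_{L_N}$, numbers $\theta_{e,j}>0$ with $\sum_j\theta_{e,j}=1$, and a function $Z(\alpha)\asymp1$ such that, for all $e$ and $\alpha$,*
$$\Big|\frac{w_e(\alpha)}{Z(\alpha)}\sum_{j=0}^N\frac{\theta_{e,j}}{c_\alpha(Y_{L_j})}-1\Big|\le\delta .$$

*Proof.* Put $u=1/\alpha\in[\frac12,1]$. Choose $\tau>0$ such that $|w_e(1/u)/w_e(1/u')-1|\le\delta/3$ for all $e$ whenever $|u-u'|\le2\tau$. Let $u_1,\dots,u_N$ be $\tau$-dense in $[\frac12,1]$. For a large $s$ and $1\le j\le N$, set
$$L_j=\lceil \mathrm e^{s(2-u_j)}\rceil,\qquad\theta_{e,j}=\frac{\mathrm e^{-su_j^2/2}}{w_e(1/u_j)},\qquad Z_j(\alpha)=\frac{\mathrm e^{-su_j^2/2}}{c_\alpha(Y_{L_j})},\qquad Z=\sum_{j=1}^NZ_j .$$
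By Theorem 3.8, with constants independent of $s$,
$$Z_j(\alpha)\asymp \mathrm e^{s(u^2/2-2u)}\,\mathrm e^{-s(u-u_j)^2/2}.$$
The indices with $|u-u_j|>2\tau$ therefore contribute at most the fraction $CN\mathrm e^{-3s\tau^2/2}$ of $Z$. It follows that
$$\frac{w_e(\alpha)}{Z}\sum_{j=1}^N\frac{\theta_{e,j}}{c_\alpha(Y_{L_j})}=\sum_{j=1}^N\frac{Z_j}{Z}\,\frac{w_e(1/u)}{w_e(1/u_j)}$$
is within $2\delta/3$ of $1$ for large $s$, uniformly in $e$ and $\alpha$.

Fix such an $s$, large enough that also $\sum_{j\ge1}\theta_{e,j}<1$. Let $\theta_{e,0}$ be the remainder. Since $c_\alpha(Y_{L_0})\ge c\sqrt{L_0}$, the term $j=0$ contributes at most $\delta/3$ once $L_0$ is large. ∎

### 4.2. Realizing a family of graph Laplacians

We now join heavy clusters by light wires. Reducing a spectral problem to a finite graph in this way follows an idea of Colin de Verdière [8].

Let $\Gamma$ be a finite connected subgraph of the lattice $\mathbb Z^n$, with vertex set $V$ and at least one edge. For positive edge weights $w$, let
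$$\Lambda_w\phi(v)=\sum_{v'\sim v}w_{vv'}(\phi(v)-\phi(v')).$$
Given disjoint sets $X_v\subset X$ of equal measure, we identify $\phi\in\mathbb R^V$ with $\sum_v\phi(v)\mathbf 1_{X_v}$. We write $\Pi$ for the orthogonal projection of $L^2(\mu)$ onto these functions.

**Theorem 4.2 (Arbitrary dependence on the kernel).** *Let $\beta>2$ and $n>\beta-1$. Let $\Gamma$ be as above, let $w_e:[1,2]\to(0,\infty)$ be continuous for each edge $e$, and let $\delta>0$. There is an admissible set $X\subset\mathbb R^n$, of dimension $\beta-1$ and walk dimension $\beta$, with the following properties.*

*(a) $X$ contains $\Gamma$ and lies within distance $\delta$ of it. It has disjoint subsets $X_v\subset B(v,\delta)$ of equal measure, which together carry at least the fraction $1-\delta$ of $\mu$.*

*(b) For every $\alpha\in[1,2]$, the $\alpha$-diffusion map converges to an operator $\mathcal L_\alpha$, and for some scalar $z_\alpha>0$,*
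$$\big\|(I+z_\alpha\mathcal L_\alpha)^{-1}-(I+\Lambda_{w(\alpha)})^{-1}\Pi\big\|\le\delta .$$

*(c) For some scalar $z>0$, the intrinsic Laplacian satisfies*
$$\big\|(I+z\mathcal L_X)^{-1}-(I+\Lambda_1)^{-1}\Pi\big\|\le\delta,$$
*where $\Lambda_1$ is the unweighted Laplacian of $\Gamma$.*

*Proof.* Apply Lemma 4.1 with a small tolerance $\delta'$, and let $\ell>0$ be small. Constants $C$ below are independent of $\ell$ and $\alpha$, and those in $O(\delta')$ are absolute.

At each end $v$ of each edge $e$, reserve a segment of length $\ell\deg(v)^{-1/d}$ and place a copy of $Y_0$ on it. Let $X_v$ be the union of the copies at $v$. Each $X_v$ has measure $M=\ell^d\mathcal H^d(Y_0)$.

Divide the rest of $e$ in the proportions $\theta_{e,j}$. Cut the $j$-th part into segments of length at most $\ell^{(d+1)/(d-1)}$, and place a copy of $Y_{L_j}$ on each. The result $X$ is a network. Its cells have diameter at most $\ell$, and its wires have total measure at most $C\ell M$. This proves (a) for small $\ell$. Lemma 3.4 gives the dimensions, and Theorem 3.6 gives the convergence in (b).

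For the form $\mathcal E_\alpha$, the resistance $R_e$ of an edge of $\Gamma$ differs from $\sum_j\theta_{e,j}/c_\alpha(Y_{L_j})$ by at most $C\ell$. For small $\ell$, therefore, $Z(\alpha)/R_e=(1+O(\delta'))w_e(\alpha)$.

Let $Q=MZ(\alpha)\mathcal E_\alpha$, which is the form of $z_\alpha\mathcal L_\alpha$ with $z_\alpha=MZ(\alpha)b_\alpha$. Write $\hat f=f|_V$. Branches off $\Gamma$ carry no current, so
$$\min_{\hat f=\phi}Q(f)=MZ(\alpha)\sum_e\frac{(\nabla_e\phi)^2}{R_e}=(1+O(\delta'))\langle\Lambda_{w(\alpha)}\phi,\phi\rangle.\tag{4.1}$$

Cauchy–Schwarz along a shortest path gives $|f(x)-f(y)|^2\le Cd_g(x,y)Q(f)/M$. The $d_g$-diameter of each $X_v$ is at most $C\ell$, and that of $X$ is at most $C$. Integrating separately over the clusters and the wires gives
$$\|f-\hat f\|^2\le C\ell\big(Q(f)+\|\hat f\|^2\big).\tag{4.2}$$

Put $\mathcal N(f)=\|f\|^2+Q(f)$ and $\hat{\mathcal N}(\phi)=\|\phi\|^2+\langle\Lambda_{w(\alpha)}\phi,\phi\rangle$. For small $\ell$, (4.1) and (4.2) imply
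$$\|f-\hat f\|\le\delta'\mathcal N(f)^{1/2},\qquad\inf_{\hat f=\phi}\mathcal N(f)=(1+O(\delta'))\hat{\mathcal N}(\phi).$$
For $\|g\|\le1$, the two quantities
$$\langle g,(I+z_\alpha\mathcal L_\alpha)^{-1}g\rangle^{1/2}=\sup_f\frac{\langle f,g\rangle}{\mathcal N(f)^{1/2}},\qquad\langle g,(I+\Lambda_{w(\alpha)})^{-1}\Pi g\rangle^{1/2}=\sup_\phi\frac{\langle\phi,g\rangle}{\hat{\mathcal N}(\phi)^{1/2}}$$
therefore differ by $O(\delta')$. Both lie in $[0,1]$, and both operators are self-adjoint. Hence the operators differ by $O(\delta')$ in norm, which proves (b).

Part (c) follows from the same argument with $Q=M\mathcal E_X$, for which every $R_e$ equals $1$. ∎

## 5. Examples

Closeness of resolvents in norm gives closeness of their eigenvalues and of isolated spectral projections. Theorem 4.2 therefore transfers explicit computations on finite graphs to diffusion maps. Both examples below exist for every $\beta>2$. They lie in the plane when $\beta<3$.

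### 5.1. Example 1: Three clusters

Let $\Gamma$ be a path with two edges, of weights $1$ and $w\ge1$. Its nonzero eigenvalues are $1+w\pm\sqrt{1-w+w^2}$, and their ratio increases continuously from $3$ to infinity. Thus, for any continuous $\kappa:[1,2]\to[3,\infty)$ and any $\delta>0$, there is a set on which
$$\Big|\lim_{r\to0}\frac{\lambda_2(r)}{\lambda_1(r)}-\kappa(\alpha)\Big|\le\delta\quad\text{for all }\alpha\in[1,2],\qquad\Big|\frac{\lambda_2(\mathcal L_X)}{\lambda_1(\mathcal L_X)}-3\Big|\le\delta .$$
A large constant $\kappa$ makes every $\alpha$-local kernel wrong by an arbitrary factor. A choice with $\kappa(\alpha)\ne\kappa(\alpha')$ makes two limits non-proportional. They cannot then both be correct, whichever operator one chooses to call intrinsic. Together with Theorem 3.2, this proves the following.

**Corollary 5.1 (Sharp threshold).** *Fix $\beta\ge2$ and distinct $\alpha,\alpha'\in[1,2]$. The two diffusion maps converge to proportional operators on every admissible set of walk dimension $\beta$ if and only if $\beta=2$.*

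### 5.2. Example 2: Ladder

Let $\Gamma$ be the ladder $\{0,\dots,2k\}\times\{0,1\}$, where $k\ge1$, with weight $1$ on the rails and $w(\alpha)$ on the rungs. Eigenvectors that are symmetric between the rails have eigenvalues $2-2\cos\frac{j\pi}{2k+1}$, for $0\le j\le2k$. The antisymmetric ones have the same eigenvalues increased by $2w$.

For $w=1$, the lowest $k+1$ eigenvalues belong to symmetric eigenvectors and are separated from the rest. For $w<1-\cos\frac\pi{2k+1}$, the first nonzero eigenvalue is simple and its eigenvector is antisymmetric.

Take $w$ to be such a small constant. For every $\alpha\in[1,2]$, the limiting first diffusion coordinate then has arbitrarily small projection onto the first $k+1$ intrinsic eigenfunctions. Alternatively, let $w(\alpha)$ alternate between $1$ and this small value. The first coordinate then switches between nearly correct and nearly orthogonal any prescribed finite number of times as $\alpha$ varies.

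## 6. Conclusion and future work

For admissible sets, the kernel independence observed in [3] extends to all sets of walk dimension two, and it has counterexamples at every larger walk dimension. In these examples the algorithm converges as the bandwidth decreases. Stability under changes of bandwidth therefore does not show that the output is independent of the kernel.

Several questions remain. Our counterexamples have $d=\beta-1$, and we have not treated the other pairs with $2<\beta<d+1$. The constants in Definitions 2.1 and 2.2 depend on the prescribed weights and on $\delta$. It would be useful to know the largest discrepancy compatible with given constants. The examples do not rule out kernel independence on particular symmetric fractals. Finally, we give no rates, and the bandwidths needed to resolve our wires are extremely small.

## Appendix A. Proofs of technical lemmas

### A.1. Proof of Lemma 2.4

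By (2.3), the densities of $r^d\pi_r$ are bounded. Hence $r^d\int f_rg_r\,d\pi_r\to b\langle f,g\rangle$ whenever $f_r\to f$ and $g_r\to g$ in $L^2(\mu)$. Conditions 1 and 3 show that the domain of $\mathcal E$ embeds compactly.

Let $f_r\to f$ be as in condition 3, and let $g_r\to g$ have bounded energy. Apply condition 2 to $f_r\pm sg_r$ and let $s\to0$. This gives $E_r(f_r,g_r)\to\mathcal E(f,g)$.

The numbers $r^{-\beta}(1-\eta_j)$ are the min–max values of $E_r(f)/(r^d\int f^2d\pi_r)$. Test with the sequences from condition 3 for the first $j+1$ eigenfunctions of the limit operator $\mathcal L$. This gives $\limsup r^{-\beta}(1-\eta_j)\le\lambda_j(\mathcal L)$.

By condition 1, the normalized eigenfunctions converge along a subsequence to an orthonormal family. Passing to the limit in the eigenvalue equations shows that these limits are eigenfunctions of $\mathcal L$, with the limiting eigenvalues. This gives the reverse inequality, and shows that the family exhausts every eigenspace. Finally, $-\log\eta_j\sim1-\eta_j$. ∎

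### A.2. Proof of Lemma 2.5

Let $\bar f(x)$ be the $\nu_r$-mean of $f$ on $B(x,r)$. Divide a shortest path from $x$ to $y$ into $k=\lceil d_g(x,y)/r\rceil$ equal parts, with endpoints $x_i$. The balls $B_i=B(x_i,r)$ have bounded overlap, because $d_g$ is comparable to the Euclidean distance. By (2.3),
$$|\bar f(x_i)-\bar f(x_{i+1})|^2\le C\int_{B_i\times B_{i+1}}(f(y')-f(y''))^2\,dJ_r .$$
Hence $|\bar f(x)-\bar f(y)|^2\le CkD_r(f)$. Next,
$$|H_rf(x)-\bar f(x)|\le C\int_{B(x,r)}\int\Phi(|x-y''|/r)\,|f(y'')-f(y')|\,d\nu_r(y'')\,d\nu_r(y').$$
Since $\Phi(u)^2/\Phi(u+1)\le C\mathrm e^{-u/2}$, Cauchy–Schwarz and (2.2) bound this by $CD_r(f)^{1/2}$. ∎

### A.3. Proof of Lemma 3.1

Let $f$ be Lipschitz. The Gaussian upper bound and Ahlfors regularity show that
$$\frac1{2t}\int k(t,x,y)(f(x)-f(y))^2\,d\mu(y)$$
is uniformly bounded, with upper limit at most $C(\operatorname{Lip}f(x))^2$ as $t\to0$. Thus $f$ has finite energy, and its energy measure satisfies $\mu_{\langle f\rangle}\le C(\operatorname{Lip}f)^2\mu$; see [17, (1.2)].

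For $t\ge1$, the semigroup property gives $k\asymp1$. Volume doubling and Gaussian heat kernel bounds imply the Poincaré inequality [17, Theorem 2.8]
$$\int_{B(x,s)}|f-f_{B(x,s)}|^2\,d\mu\le Cs^2\mu_{\langle f\rangle}(B(x,Cs)).$$
So the Poincaré inequality holds for Lipschitz functions with $\operatorname{Lip}f$ as the gradient. On a complete doubling space, this implies the weak $(1,2)$-Poincaré inequality for upper gradients [19, Theorem 2].

Cheeger's theorem [6] now covers $X$, up to a null set, by countably many charts $(U,\varphi)$, with $\varphi:X\to\mathbb R^m$ Lipschitz. Every Lipschitz function is differentiable with respect to $\varphi$ almost everywhere in $U$. Applying this to the coordinate functions gives, for almost every $x\in U$,
$$y-x=A(x)(\varphi(y)-\varphi(x))+o(|y-x|).$$
Up to a null set, $U$ is therefore a countable union of sets $U'$ on which $\varphi$ is bi-Lipschitz.

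By [9], the measure $\varphi_\#(\mu|_U)$ is absolutely continuous with respect to Lebesgue measure. If $\mu(U')>0$, it follows that $U'$ has Hausdorff dimension $m$. Since $0<\mathcal H^d(U')<\infty$, we have $m=d$, and $X$ is countably $d$-rectifiable. ∎

### A.4. Proof of Lemma 3.4

*Paths.* A point $x\in X_e$ lies in a nested sequence of subcells whose sizes decrease geometrically. Following their templates joins $x$ to either endpoint of $e$ by a path of length at most $C|e|$.

Let $v\ne x$ be such an endpoint, and take the smallest subcell at $v$ that contains $x$. Then $x$ lies in a child of this subcell that does not contain $v$. The subcell therefore has size at most $C|x-v|$, and $d_g(x,v)\le C|x-v|$.

For $x\ne y$, take a smallest cell containing both, or $X$ itself if there is none. The two points lie in different children. If these are disjoint, $|x-y|$ is comparable to the size of the parent. If they are adjacent, use (3.3). In either case $d_g(x,y)\le C|x-y|$.

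*Measure.* The interior of $S$ gives the open set condition for $Y_0$, so $0<\mathcal H^d(Y_0)<\infty$ [16]. Since $d>1$, we also have $\mathcal H^d(Y_L)=\mathcal H^d(A)\sum_I|I|^d<\infty$. Thus $\mu(X_e)\asymp|e|^d$ for all cells.

For small $s$, refine each cell until its size first drops below $s$. The resulting cells have size comparable to $s$, and each $B(x,s)$ with $x\in X$ contains one of them. A path can leave a cell only through an endpoint. The midpoints of the cells are therefore $cs$-separated for $d_g$, and hence for the Euclidean distance. So $B(x,s)$ meets boundedly many cells, and $\mu(B(x,s))\asymp s^d$.

*Heat kernel.* The graph $G_{k+1}$ arises from $G_k$ by subdividing edges and attaching trees. The sums in (3.4) are thus compatible, and they define a resistance form [20, Chapter 2]. On vertices, its resistance satisfies $R(x,y)\le d_g(x,y)$.

For the converse, delete the branches that do not lead from $G_0$ to $x$ or $y$. This does not change $R(x,y)$, and it leaves a metric graph with boundedly many arcs. On that graph, $(1-d_g(x,\cdot)/d_g(x,y))_+$ has energy at most $C/d_g(x,y)$. Hence $R\asymp d_g$, and the resistance completion is $X$.

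The form is therefore regular and conservative. It is strongly local because the cells shrink to points. Finally, consider a local resistance form on a compact space whose resistance metric is comparable to a geodesic metric. With respect to an Ahlfors $d$-regular measure, its heat kernel satisfies the two-sided bounds (2.1) with $\beta=d+1$ [23; 21, Chapter 15]. This applies to $\mathcal E_X$. ∎

### A.5. Proof of Lemma 3.5

(a) A competitor $0\le f\le1$ has $H_rf(1)-H_rf(0)=1-O(r^\infty)$. Lemma 2.5 gives $D_r(f)\ge cr$.

For the upper bound, let $p(x)$ be the point where paths from $x$ first meet the spine. It is well defined because all refinements of a template are trees. If $p(x)\ne p(y)$, then
$$|x-p(x)|+|p(x)-p(y)|\le d_g(x,y)\le C|x-y|.$$
So $f=\min(1,(3p-1)_+)$ is a competitor for small $r$. By (2.2),
$$D_r(f)\le Cr^2\int\exp\big(-c\operatorname{dist}(x,[0,1])/r\big)\,d\nu_r(x)\le Cr .$$

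(d) Put $h_e=\sqrt{r|e|}$. This is the radius of the end balls in the rescaled definition of $\mathcal C_e$. Call a point of $X_e$ *inner* if it is at distance at least $h_e/2$ from both endpoints. By (3.3), inner points are at distance at least $c\sqrt r$ from all other cells.

On the inner points, the measures $\nu_r$ and $\pi_r$ computed in $X$ agree with those computed in $X_e$ up to a factor $1+O(r^\infty)$. The other points have mass $O(r^{-d/2})$ by (2.3). This proves (d).

For (b) and (c), let $g$ have bounded oscillation on $X_e$ and be constant on each end ball. If $g(x)\ne g(y)$, then either both points are inner or $|x-y|\ge h_e/2$. Therefore
$$D_r^{X_e}(g)=\frac12\int_{X_e\times X_e}(g(x)-g(y))^2\,dJ_r^X+O(r^\infty).\tag{A.1}$$

(c) On each cell, take a competitor with values in $[0,1]$ and energy $\mathcal C_e+O(r^\infty)$. Rescale it affinely to the endpoint values of $\phi$, and glue these functions. The result equals $\phi(v)$ within distance $c\sqrt r$ of each vertex $v$. By (3.3), pairs in different cells contribute $O(r^\infty)$. Now apply (A.1).

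(b) Let $u=H_rf$. By Lemma 2.5, $u$ has bounded oscillation on $X$, and oscillation at most $\omega=O(r^{1/4})$ on each end ball. Suppose that $|\nabla_eu|>2\omega$. Truncate $u|_{X_e}$ to the interval between its endpoint values, shortened by $\omega$ at each end. The result is constant on both end balls, and truncation does not increase differences. By (2.4) and (A.1),
$$D_r(f)\ge D_r(u)\ge\sum_e\mathcal C_e(|\nabla_eu|-2\omega)_+^2-O(r^\infty).$$
Since $\mathcal C_e=O(r)$, this proves (b). ∎

### A.6. Proof of Lemma 3.7

(a) First suppose that $y$ lies in one of the two copies of $Y_L$ over the children of $I$. If $x$ is in a mast cell, (3.3) gives $|x-y|\ge\frac14(|x-v_I|+|y-v_I|)$. If $x$ is in a bar cell, its height is at least $9\rho_I$, while that of $y$ is at most $8\rho_I$. Then $|x-y|\ge\rho_I$.

Next suppose that $y\in A_{I'}$ with $I'\supsetneq I$. Apply the same two estimates to $I'$, with the roles of $x$ and $y$ exchanged. The coordinate $x_1$ is at distance at least $24\rho_I$ from both ends of $I$, and $v_{I'}$ is not interior to $I$. Hence $|x-y|\ge\rho_I$.

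In all remaining cases $y_1$ is not interior to $I$, and $|x-y|\ge24\rho_I$.

(b) Consider first the antennas with $\rho_I\le s$. A column of width $\sigma_I$ over $I$ meets at most $CL$ cells of $A_I$, each of measure $C\sigma_I^d$. These antennas therefore contribute at most
$$CL\int_{p-2s}^{p+2s}\ \sum_{I\ni t,\ \rho_I\le s}\sigma_I^{d-1}\,dt\le CLs^d,$$
since the sum is dominated by a geometric series.

An antenna with $\rho_I>s$ can meet $B(p,s)$ only in its mast cells, and then $|v_I-p|\le4s$. The feet of distinct such antennas are at least $s$ apart, so boundedly many of them meet the ball. Each mast has $11L$ cells. By the Ahlfors regularity of $Y_0$, each cell contributes at most $Cs^d$. ∎

## References

1. P. Alonso Ruiz, F. Baudoin, Dirichlet forms on metric measure spaces as Mosco limits of Korevaar–Schoen energies, arXiv:2301.08273.
2. P. Alonso Ruiz, F. Baudoin, Oscillations of BV measures on nested fractals, arXiv:2201.12274.
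3. H. Antil, T. Berry, J. Harlim, Fractional diffusion maps, *Appl. Comput. Harmon. Anal.* 54 (2021); arXiv:1810.03952.
4. F. Baudoin, L. Chen, Sobolev spaces and Poincaré inequalities on the Vicsek fractal, arXiv:2207.02949.
5. D. Burago, S. Ivanov, Y. Kurylev, A graph discretization of the Laplace–Beltrami operator, *J. Spectr. Theory* 4 (2014).
6. J. Cheeger, Differentiability of Lipschitz functions on metric measure spaces, *Geom. Funct. Anal.* 9 (1999).
7. R. Coifman, S. Lafon, Diffusion maps, *Appl. Comput. Harmon. Anal.* 21 (2006).
8. Y. Colin de Verdière, Construction de laplaciens dont une partie finie du spectre est donnée, *Ann. Sci. École Norm. Sup.* 20 (1987).
9. G. De Philippis, A. Marchese, F. Rindler, On a conjecture of Cheeger, in *Measure Theory in Non-Smooth Spaces*, De Gruyter, 2017.
10. V. Divol, Spectral stability of empirical metric-measure Laplacians, arXiv:2608.23150.
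11. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
12. N. García Trillos, M. Gerlach, M. Hein, D. Slepčev, Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator, *Found. Comput. Math.* 20 (2020).
13. N. Gigli, A. Tyulenev, Korevaar–Schoen's energy on strongly rectifiable spaces, *Calc. Var. Partial Differential Equations* 60 (2021).
14. A. Grigor'yan, J. Hu, K.-S. Lau, Heat kernels on metric measure spaces and an application to semilinear elliptic equations, *Trans. Amer. Math. Soc.* 355 (2003).
15. A. Grigor'yan, T. Kumagai, On the dichotomy in the heat kernel two sided estimates, *Proc. Sympos. Pure Math.* 77 (2008).
16. J. Hutchinson, Fractals and self-similarity, *Indiana Univ. Math. J.* 30 (1981).
17. N. Kajino, M. Murugan, On singularity of energy measures for symmetric diffusions with full off-diagonal heat kernel estimates, *Ann. Probab.* 48 (2020); arXiv:1910.02601.
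18. N. Kajino, R. Shimizu, Korevaar–Schoen $p$-energy forms and associated $p$-energy measures on fractals, arXiv:2404.13435.
19. S. Keith, Modulus and the Poincaré inequality on metric measure spaces, *Math. Z.* 245 (2003).
20. J. Kigami, *Analysis on Fractals*, Cambridge University Press, 2001.
21. J. Kigami, Resistance forms, quasisymmetric maps and heat kernel estimates, *Mem. Amer. Math. Soc.* 216 (2012).
22. J. Kigami, M. Lapidus, Weyl's problem for the spectral distribution of Laplacians on p.c.f. self-similar fractals, *Comm. Math. Phys.* 158 (1993).
23. T. Kumagai, Heat kernel estimates and parabolic Harnack inequalities on graphs and resistance forms, *Publ. Res. Inst. Math. Sci.* 40 (2004).
24. T. Kumagai, K.-T. Sturm, Construction of diffusion processes on fractals, $d$-sets, and general metric measure spaces, *J. Math. Kyoto Univ.* 45 (2005).
25. K. Kuwae, T. Shioya, Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry, *Comm. Anal. Geom.* 11 (2003).
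26. V. Metz, How many diffusions exist on the Vicsek snowflake?, *Acta Appl. Math.* 32 (1993).
27. U. von Luxburg, M. Belkin, O. Bousquet, Consistency of spectral clustering, *Ann. Statist.* 36 (2008).
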